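# Pattern-matrix learning with nearly minimax-optimal decision rules: the regularly communicating case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite Markov decision processes with known rewards in $[0,1]$ and an unknown, regularly communicating transition law. For this class Iki, Horiguchi, Yasuda and Kurano constructed a sequence of adaptive policies whose average rewards tend to the optimum. We construct a single average-optimal adaptive policy and bound the loss of each of its decision rules.

With probability at least $1-\delta$, simultaneously for all $n$, the rule used at step $n$, regarded as a stationary policy, loses at most $C\sqrt{HML/n}+O(n^{-2})$ in average reward. Here $M$ is the number of state-action pairs of the communicating class, $H$ is at most one plus the optimal bias span, and $L$ is of order $\log(M\log n/\delta)$. The constant in the second term is polynomial in $M$, $\log(1/\delta)$, the diameter of the class and the time of entry into it. The algorithm does not know the class, its diameter or $H$. The first term is minimax optimal up to a factor of order $\sqrt L$.

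**Keywords:** adaptive Markov decision processes, pattern-matrix learning, logarithmic barrier, last-iterate guarantee, regularly communicating case.

## 1 Introduction and notation

Iki, Horiguchi, Yasuda and Kurano [10] studied Markov decision processes (MDPs) on $N$ states whose unknown transition law has one communicating class and an absolutely transient remainder. Their pattern-matrix learning algorithm computes greedy actions with discount factor $1-\tau$, and lets the probabilities of the other actions decay along a sequence $\{b_n\}$. Their Theorem 3.1 assumes that the process starts in the class and that

$$b_n\to0,\qquad \sum_n b_n^N=\infty. \tag{$*$}$$

It concludes that the average reward tends to the optimum as $\tau\to0$.

In that algorithm the decision rules in use are meant to become good stationary policies themselves. Condition $(*)$ makes this slow. Suppose, for instance, that the class is one state with two actions paying $1$ and $0$. Then the $n$-th rule loses at least $b_{n+j}$ for a fixed $j$, so its loss is not $O(n^{-\alpha})$ for any $\alpha>1/N$.

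In this note we obtain the exponent $1/2$ for every $N$, up to an iterated logarithm, with a nearly minimax-optimal coefficient (Theorems 3.1 and 4.1). The discount parameter disappears, the initial state is arbitrary, and the policy is exactly average-optimal.

Much is now known about cumulative loss, or regret. Bounds of order $\sqrt T$, up to logarithms, were proved for communicating MDPs in [11] and for an unknown communicating class in [9]. The minimax leading term was reached without prior knowledge in [6, 20], and the optimal logarithmic regret for communicating MDPs in [5]. Thus average optimality and the order of the regret in Theorem 3.1 are not new by themselves. These results do not bound the loss of the rule in use at a given step. Work on policy identification from one trajectory [2, 13, 19] evaluates a policy returned at the end.

The closest result is due to Liu, Li, Wang and Yang [15]. They introduced bounds valid for every rule played, called *uniform last-iterate guarantees*, and proved them for bandits and episodic MDPs. To our knowledge, Theorem 3.1(i) is the first such bound with the minimax leading term for average-reward MDPs without resets, even in the communicating case. Our lower-order term is a polynomial of high degree and involves the diameter. For regret alone, that of [20] is much smaller.

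Several ideas are borrowed:

- Exploration inversely proportional to estimated gaps goes back to [1]. It was carried to episodic MDPs in [7] and, through a logarithmic barrier on occupation measures, in [14].
- The induction over doubling phases follows [17], and the survey step follows [12].
- Lemma 2.1(ii) is a total-variance argument (cf. [3]), and the preference for small span recalls [4].

The additional difficulty here is that, without resets, a nearly optimal rule may need about $\sqrt n$ steps to cross the state space. Its stationary distribution must nevertheless be controlled multiplicatively, with no lower bound on the positive transition probabilities.

We now fix the model. The state space $S$ and the action sets $A(i)$ are finite, and the reward $r(i,a)\in[0,1]$ is known. The transition law $q=(q_{ij}(a))$ is unknown. The state and action at time $t\ge1$ are $X_t$ and $\Delta_t$, and $z_t=(X_t,\Delta_t)$. For a history-dependent randomized policy $\pi$, put

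$$\psi(i,q|\pi)=\liminf_{T\to\infty}\frac1T E_\pi\Big[\sum_{t=1}^T r(z_t)\,\Big|\,X_1=i,q\Big],\qquad \psi(i,q)=\sup_\pi\psi(i,q|\pi).$$

A policy is *adaptively optimal* for a set of laws if it attains $\psi(i,q)$ for all $i\in S$ and all $q$ in the set.

The *pattern-matrix* of a law has entry $1$ at $(i,j)$ if some policy leads from $i$ to $j$ with positive probability, and $0$ otherwise. The law is *communicating* if all entries are $1$. We call $q$ *regularly communicating* if there is a set $\bar E=\bar E(q)$ such that

1. $\bar E$ is closed under all actions and $q$ is communicating on $\bar E$;
2. $\sigma=\min\{t:X_t\in\bar E\}$ is almost surely finite for every policy and initial state.

Let $Q^*$ be the set of these laws. We allow $\bar E=S$. The class $Q^*(i_0)$ of [10], in which $i_0\in\bar E\ne S$, is contained in $Q^*$.

Let $p$ be a law on a finite set $E$, with set of state-action pairs $Z$. A function $u$ on $E$ is also regarded as a function on $Z$, by $u(i,a)=u(i)$. Write $\operatorname{sp}(u)=\max u-\min u$ and

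$$pu(i,a)=\sum_jp_{ij}(a)u(j),\qquad \Gamma_pu(i,a)=\sum_jp_{ij}(a)\big(u(j)-u(i)\big)^2 .$$

For a second law $p'$, put $\eta_{p,p'}(i,a)=\sum_j\big(\sqrt{p_{ij}(a)}-\sqrt{p'_{ij}(a)}\big)^2$. By the Cauchy–Schwarz inequality,

$$|pu-p'u|\le\sqrt{\eta_{p,p'}}\,\operatorname{sp}(u). \tag{1.1}$$

For a probability $\nu$ on $Z$, write $\nu[c]=\sum_z\nu(z)c(z)$. Let $\mathcal P(p)$ be the set of $\nu$ with $\nu[pu]=\nu[u]$ for all $u$. The *diameter* $D(p)$ is the least $D\ge1$ such that each state can be reached from each other state in expected time at most $D$. A randomized stationary policy is *positive* if it gives positive probability to every action.

We use two standard results.

**Lemma 1.1** ([16, Chapters 8 and 9]). *Let $p$ be communicating.*

*(i) The optimal average reward is the constant $\psi(p)=\max_{\nu\in\mathcal P(p)}\nu[r]$. The optimality equation has a solution $h$, and every solution satisfies $\psi(p)+h\ge r+ph$.*

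*(ii) A positive policy $\gamma$ has a unique stationary state-action distribution $\mu$. It is positive, it belongs to $\mathcal P(p)$, and the average reward of $\gamma$ is $\mu[r]$. Every positive $\mu\in\mathcal P(p)$ arises in this way from $\gamma(a|i)=\mu(i,a)/\sum_{a'}\mu(i,a')$.*

**Lemma 1.2** (Freedman [8]). *Let $Y_t$ be a martingale with $Y_0=0$, increments bounded by $B$ in absolute value, and predictable quadratic variation $\langle Y\rangle_t$. Let $v\ge0$ and $x>0$. With probability at least $1-2e^{-x}$, we have $|Y_t|\le\sqrt{2vx}+Bx$ for all $t$ with $\langle Y\rangle_t\le v$.*

For $q\in Q^*$, the symbols $Z$, $\mathcal P(q)$, $D=D(q)$ and $\psi=\psi(q)$ refer to the restriction of $q$ to $\bar E$. Since $\sigma$ is finite, $\psi(i,q)=\psi$ for every $i\in S$. Put

$$M=|Z|,\qquad H=1+\min\{\operatorname{sp}(h):\ \psi+h\ge r+qh\text{ on }Z\}. \tag{1.2}$$

By Lemma 1.1, $H$ is at most one plus the span of the optimal bias.

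Section 2 contains the lemmas on stationary distributions. The algorithm and the main theorem are in Section 3, and Section 4 gives an example showing that the rate is sharp.

## 2 Preliminary lemmas

Throughout this section $p$ is a communicating law on $E$, with $M$ state-action pairs.

**Lemma 2.1.** *Let $u$ be a function on $E$.*

*(i) If $pu-u\le\kappa$ on $Z$, then $\operatorname{sp}(u)\le\kappa D(p)$.*

*(ii) Let $\nu\in\mathcal P(p)$, and let $w$ satisfy $\sum_a\nu(i,a)(u-pu-w)(i,a)=0$ for every $i$, as $w=u-pu$ does. Then $\nu[\Gamma_pu]\le\operatorname{sp}(u)\,\nu[|w|]$.*

*(iii) Under the assumptions of (ii), for every law $p'$ on $E$ and $0<\theta\le1$,*

$$\nu[|p'u-pu|]\le\theta\,\nu[|w|]+2\theta^{-1}\operatorname{sp}(u)\,\nu[\eta_{p,p'}].$$

*Proof.* (i) Necessarily $\kappa\ge0$. The process $u(X_t)-\kappa t$ is a supermartingale under every policy. Travel from a minimizer of $u$ to a maximizer in expected time at most $D(p)$, and apply optional stopping.

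(ii) After adding a constant, $|u|\le\operatorname{sp}(u)/2$. Since $\nu[p(u^2)]=\nu[u^2]$, we have $\nu[\Gamma_pu]=2\nu[u(u-pu)]=2\nu[uw]$.

(iii) For $x,y\ge0$ we have $|y-x|\le2\sqrt x\,|\sqrt y-\sqrt x|+(\sqrt y-\sqrt x)^2$. With $\eta=\eta_{p,p'}$, this gives

$$|p'u-pu|\le2\sqrt{\eta\,\Gamma_pu}+\eta\operatorname{sp}(u).$$

Integrate, and use the Cauchy–Schwarz inequality, (ii), and $2\sqrt{xy}\le\theta x+y/\theta$. ∎

In the next two lemmas $\gamma$ is a positive policy, $\mu$ is its stationary distribution under $p$, and

$$J=3D(p)^2/\min_z\mu(z).$$

**Lemma 2.2.** *Let $c\ge0$ be a function on $Z$, and let $\bar c=\mu[c]$.*

*(i) There is $u$ with $\sum_a\gamma(a|i)(u-pu-c+\bar c)(i,a)=0$ for all $i$, and $\operatorname{sp}(u)\le\frac23J\bar c$.*

*(ii) Under $\gamma$ and $p$, from any initial state and for any $x>0$, each of the following fails with probability at most $2e^{-x}$:*

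$$\sum_{t=1}^nc(z_t)\ge\bar c\,(n/2-Jx),\qquad \sum_{t=1}^nc(z_t)\le2\bar c\,(n+Jx). \tag{2.1}$$

*Proof.* (i) The equation is the Poisson equation of an irreducible chain, so it has a solution $u$. We have $pu-u\le\sqrt{\Gamma_pu}$. Lemma 2.1(i), and (ii) with $w=c-\bar c$, give

$$\operatorname{sp}(u)^2\le D(p)^2\max_z\Gamma_pu(z)\le\frac J3\,\mu[\Gamma_pu]\le\frac J3\cdot2\bar c\operatorname{sp}(u).$$

(ii) We may assume $\bar c>0$. Put $U=c-\bar c+pu$ and $B=J\bar c$. Then $E[U(z_{t+1})|z_t]=U(z_t)-c(z_t)+\bar c$. Also $\operatorname{sp}(U)\le B$, because $\max c\le\bar c/\min\mu\le B/3$.

The function $V=1+(U-\min U)/B$ takes values in $[1,2]$, so

$$E[V(z_{t+1})|z_t]=V(z_t)+\frac{\bar c-c(z_t)}B\le V(z_t)\exp\frac{\bar c-c(z_t)/2}{B}.$$

Hence $E\exp\big(B^{-1}\sum_{t\le n}(c(z_t)/2-\bar c)\big)\le2$, and Markov's inequality gives the second bound. Similarly, $V=1+(\max U-U)/B$ gives $E\exp\big(B^{-1}\sum_{t\le n}(\bar c/2-c(z_t))\big)\le2$, and hence the first. ∎

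**Lemma 2.3.** *Let $p'$ be another communicating law on $E$, and let $\mu'$ be the stationary distribution of $\gamma$ under $p'$. If $J\mu[\eta_{p,p'}]\le1/400$, then $\mu/2\le\mu'\le2\mu$.*

*Proof.* Write $\eta=\eta_{p,p'}$. For $c\ge0$, take $u$ from Lemma 2.2(i), and put $c'=\mu'[c]$ and $x=\mu'[|pu-p'u|]$.

The hypothesis of Lemma 2.1(ii) holds for $p'$, $\mu'$ and $w=c-\bar c+pu-p'u$. In particular $\mu'[w]=0$, so $|c'-\bar c|\le x$. Lemma 2.1(iii) with $\theta=1/10$ gives

$$x\le\tfrac1{10}(c'+\bar c+x)+20J\bar c\,\mu'[\eta].$$

Therefore

$$9|c'-\bar c|\le c'+\bar c+200J\bar c\,\mu'[\eta]. \tag{2.2}$$

First take $c=\eta$. The last term is then at most $\mu'[\eta]/2$, so $\mu'[\eta]\le2\mu[\eta]$. Consequently (2.2) gives $9|c'-\bar c|\le c'+2\bar c$ for every $c\ge0$. Now take for $c$ the indicator of a pair. ∎

The next lemma replaces condition $(*)$. Giving every action probability $b$ may leave a pair with frequency of order $b^N$. A barrier gives every pair a frequency proportional to the reward sacrificed.

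**Lemma 2.4.** *For $\lambda>0$, the function $\mu[r]+\lambda\sum_z\log\mu(z)$ has a unique maximizer $\mu$ on $\mathcal P(p)$, and $\mu$ is positive. There are a number $g$ and a function $v$ with*

$$\lambda/\mu=g+v-r-pv,\qquad \mu[r]\le\psi(p)\le g=\mu[r]+M\lambda .$$

*If $M\lambda\le1$, then $\operatorname{sp}(v)\le2D(p)$ and $\mu\ge\lambda/(4D(p))$.*

*Proof.* The polytope $\mathcal P(p)$ contains a positive point. The objective is strictly concave and tends to $-\infty$ when a coordinate tends to $0$. So the maximizer exists, and it is unique and positive.

The first identity is the Lagrange condition. Integrating it against $\mu$ gives $g=\mu[r]+M\lambda$. Integrating it against a maximizer of $\nu[r]$ gives $g\ge\psi(p)$.

If $M\lambda\le1$, then $pv-v\le g\le2$. Lemma 2.1(i) bounds $\operatorname{sp}(v)$, and then $\lambda/\mu\le2+2D(p)\le4D(p)$. ∎

**Lemma 2.5.** *Let $F\subsetneq E$. Suppose that $p'$ assigns distributions on $E$ to the pairs over $F$, with $\sqrt{\eta_{p,p'}}\le1/(4D(p))$. Under $p'$, the least expected time to leave $F$ is at most $2D(p)$. A stationary policy attaining it from every state leaves $F$ under $p$ in expected time at most $4D(p)$.*

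*Proof.* Let $w$ and $w'$ be the least expected exit times under $p$ and $p'$, with value $0$ outside $F$. Then $0\le w\le D(p)$.

For actions optimal under $p$, (1.1) gives $w=1+pw\ge\frac12+p'w$ on $F$. Hence $w'\le2w\le2D(p)$. For actions optimal under $p'$, it now gives $w'=1+p'w'\ge\frac12+pw'$. Their expected exit time under $p$ is therefore at most $2w'$. ∎

## 3 A pattern-matrix learning algorithm with a barrier

Fix $\delta\in(0,1)$. *Phase* $k\ge0$ consists of the times $2^k\le t<2^{k+1}$. Put

$$\beta_k=2^{-k/10},\qquad L(M,n)=\log\frac{30M^2(1+\log_2n)^3}{\delta}.$$

The optimization problems below are assumed to be solved exactly, with a fixed rule for breaking ties.

**Algorithm BPMLA$(\delta)$.**

1. Set $k=0$ and go to step 5.

2. Let $E_k=\{X_t:2^{k-1}\le t\le2^k\}$, let $Z_k$ be the set of pairs over $E_k$, and let $M_k=|Z_k|$. Let $m_k(z)$ be the number of uses of $z$ in phase $k-1$. If $m_k(z)<\beta_k^{-4}$ for some $z\in Z_k$, go to step 5. Otherwise let $q_k$ be the empirical law on $E_k$ from phase $k-1$. If its pattern-matrix has a zero entry, go to step 5.

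3. Compute
$$W_k=1+\min\{\operatorname{sp}(v):\psi(q_k)+\beta_k+v\ge r+q_kv\},\qquad \lambda_k=\sqrt{\frac{W_kL(M_k,2^k)}{M_k2^k}}. \tag{3.1}$$
Let $\mu_k$ maximize $\mu[r]+\lambda_k\sum_{z\in Z_k}\log\mu(z)$ over $\mathcal P(q_k)$. If $\mu_k[1/m_k]>\beta_k^6$, go to step 5.

4. (*Regular phase.*) Throughout phase $k$ use the rule $\gamma_k$ with $\gamma_k(a|i)\propto\mu_k(i,a)$ for $i\in E_k$, and $\gamma_k(\cdot|i)$ uniform for other $i$. Go to step 6.

5. (*Survey phase.*) Call a pair *full* once it has been used $\lceil2\beta_k^{-6}\rceil$ times in phase $k$, and freeze its empirical law at that moment. Let $F$ be the current set of states all of whose pairs are full. Outside $F$, use an action whose pair is not full. In $F$, use a stationary rule minimizing the expected time to leave $F$ under the frozen laws, choosing arbitrarily where this time is infinite. Continue to the end of the phase.

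6. Increase $k$ by one and return to step 2.

Let $\tilde\pi=(\tilde\pi_1,\tilde\pi_2,\dots)$ be the resulting policy. Given the history, the rule $\tilde\pi_n$ is a randomized stationary policy on $S$. We write $\psi(i,q|\tilde\pi_n)$ for its average reward.

For an absolute constant $C_0$, let $n_0$ be the least positive integer such that

$$n\ge\big(C_0D^3M^2L(M,n)\big)^{10}\quad\text{for all }n\ge n_0. \tag{3.2}$$

It is bounded by a polynomial in $D$, $M$ and $\log(1/\delta)$, and the algorithm does not use it. Put $n_1=\max\{n_0,\sigma\}$. When the process starts in $\bar E$, as in [10], we have $n_1=n_0$.

**Theorem 3.1.** *There are absolute constants $C_0$ and $C$ such that the following holds for every $q\in Q^*$ and every initial state. With probability at least $1-\delta$, every phase starting at or after time $8n_1$ is regular, and (i) and (ii) hold.*

*(i) For all $n\ge1$ and $i\in S$,*

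$$\psi(i,q)-\psi(i,q|\tilde\pi_n)\le C\sqrt{\frac{HM\,L(M,n)}{n}}+\Big(\frac{32n_1}{n}\Big)^2 .$$

*(ii) For all $T\ge1$,*

$$T\psi-\sum_{t=1}^Tr(z_t)\le C\sqrt{HMT\,L(M,T)}+Cn_1 .$$

*Moreover:*

*(iii) The policy $\tilde\pi$ is adaptively optimal for $Q^*$, and almost surely, for all $i\in S$,*

$$\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\,\big(\psi(i,q)-\psi(i,q|\tilde\pi_n)\big)\le C\sqrt{HM}.$$

*Proof.* Let $h$ attain the minimum in (1.2). Define the gap function and the loss by

$$d=\psi+h-r-qh\ge0,\qquad \ell(\nu)=\nu[d]=\psi-\nu[r]\quad(\nu\in\mathcal P(q)).$$

The function $h-qh$ is at least $-1$ and has $\nu$-mean zero, so $\nu[|h-qh|]\le2$. Lemma 2.1 gives

$$\operatorname{sp}(h)\le D,\qquad H\le2D,\qquad \nu[\Gamma_qh]\le2H. \tag{3.3}$$

Put

$$L_k=L(M,2^k),\qquad a_k=\sqrt{HML_k/2^k},\qquad \varepsilon_k=3\sqrt{ML_k}\,\beta_k^2 .$$

Then $1\le L_k\le L_{k+1}\le2L_k$, $a_{k-1}\le\sqrt2\,a_k$ and $a_k\le D\varepsilon_k$. If $2^k\ge n_0$, then (3.2) gives

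$$D^3M^2L_k\beta_k\le1/C_0. \tag{3.4}$$

Below, $C$ denotes absolute constants that do not depend on $C_0$. Each appeal to (3.4) requires only that $C_0$ exceed an absolute constant.

**Step 1: good phases.** Consider a phase $k$ with $2^k\ge n_1$, and condition on the history at its start. The whole phase takes place in $\bar E$. We call it *good* if (a), (b) and (c) below hold.

(a) For each $z\in Z$ and each $m\ge1$ up to its number of uses in the phase, the empirical law $\hat q$ of its first $m$ successors satisfies

$$\eta_{q,\hat q}(z)\le\frac{9ML_k}m,\qquad |\hat qh-qh|(z)\le2\sqrt{\frac{L_k\Gamma_qh(z)}m}+\frac{HL_k}m .$$

The successors of $z$ form an initial segment of an independent sequence with the law prescribed by $q$. Apply Lemma 1.2 to $h$ and to the indicator of each state, with $x=L_k$ and with $v$ equal to $2^l$ times the variance, for $0\le l\le k$. Choosing $m\le2^l<2m$ gives the bound for $h$. It also gives

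$$|\hat q_j-q_j|\le2\sqrt{q_jL_k/m}+L_k/m$$

for each entry of the row. Considering $q_j\le L_k/m$ and $q_j>L_k/m$ separately, we obtain $|\sqrt{\hat q_j}-\sqrt{q_j}|\le3\sqrt{L_k/m}$. Since $|\bar E|\le M$, (a) fails with probability at most $4M^2(k+1)e^{-L_k}$.

(b) If the phase is a survey, every pair of $Z$ becomes full.

Imagine the survey continued indefinitely. Stop it when all pairs are full, or when a row with $\sqrt\eta>1/(4D)$ is frozen. Under (a), the latter does not happen during the phase, by (3.4).

By Lemma 2.5, before stopping, the expected time to the next use of a non-full pair is at most $4D+1$. So from any history the expected remaining time is at most $15DM\beta_k^{-6}$. In each block of $\lceil30DM\beta_k^{-6}\rceil$ steps, the survey therefore stops with conditional probability at least $1/2$. The phase has length $\beta_k^{-10}$, so by (3.4) it contains at least $2L_k$ blocks. Hence the probability that (a) holds and (b) fails is at most $e^{-L_k}$.

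(c) If the phase is regular, let $\bar\mu_k$ be the stationary distribution of $\gamma_k$ under $q$, and put $J_k=3D^2/\min\bar\mu_k$. We require the following over the phase, with $x=L_k$:

- the first bound in (2.1), for the indicator of each pair;
- the second bound in (2.1), for $c=d$ and $c=\Gamma_qh$;
- the conclusion of Lemma 1.2 for the martingale with increments $qh(z_t)-h(X_{t+1})$, with $B=H$ and $v=6H2^k$.

These fail with probability at most $(2M+6)e^{-L_k}$.

Altogether,

$$P(2^k\ge n_1\text{ and phase }k\text{ is not good})\le13M^2(k+1)e^{-L_k}=\frac{13\,\delta}{30(k+1)^2}. \tag{3.5}$$

The sum over $k$ is less than $\delta$. Steps 2–4 are deterministic. In them, $k_1$ is any index such that $2^{k_1}\ge n_1$ and all phases $k\ge k_1$ are good.

**Step 2: consequences of the tests.** Let $k>k_1$, and suppose that $m_k\ge\beta_k^{-4}$ on $Z_k$. By (a) for phase $k-1$ and by (3.4),

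$$\eta_{q,q_k}\le9ML_{k-1}/m_k\le\varepsilon_k^2,\qquad 4D\varepsilon_k\le\beta_k\le1/(32D).$$

We have $E_k\subset\bar E$, and $E_k$ cannot be left under $q_k$. Lemma 2.5 therefore forces $E_k=\bar E$. Applied to $F=\bar E\setminus\{j\}$ for each $j$, it shows that $q_k$ is communicating and $D(q_k)\le2D$. So the pattern-matrix on $\bar E$ has been found.

Integrate $\psi+h\ge r+qh$ against an optimal element of $\mathcal P(q_k)$, and then exchange the roles of the two laws. Using (1.1) and Lemma 2.1(i), we obtain

$$|\psi(q_k)-\psi|\le2D\varepsilon_k. \tag{3.6}$$

We next show that

$$W_k\le H,\qquad \nu[\Gamma_qh]\le9W_k+8H\ell(\nu)\quad(\nu\in\mathcal P(q)). \tag{3.7}$$

Since $3D\varepsilon_k\le\beta_k$, the function $h$ is feasible in (3.1), which proves the first inequality.

For the second, let $v$ attain the minimum in (3.1). The same estimates give

$$s:=\psi+2\beta_k+v-r-qv\ge0,\qquad \nu[s]=\ell(\nu)+2\beta_k .$$

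As $v-qv\ge-2$ has mean zero, Lemma 2.1(ii) gives $\nu[\Gamma_qv]\le4W_k$. Since $(h-v)-q(h-v)=d-s+2\beta_k$, it also gives

$$\nu[\Gamma_q(h-v)]\le2H\big(2\ell(\nu)+4\beta_k\big).$$

Now (3.7) follows from $\Gamma_qh\le2\Gamma_qv+2\Gamma_q(h-v)$ and $16H\beta_k\le1$.

In particular $\lambda_k\ge\beta_k^5/\sqrt M$ and $M\lambda_k\le a_k\le1$. Lemma 2.4 provides $g_k$ and $h_k$ with

$$d_k:=\frac{\lambda_k}{\mu_k}=g_k+h_k-r-q_kh_k,\qquad \operatorname{sp}(h_k)\le4D,\qquad \mu_k\ge\frac{\beta_k^5}{8D\sqrt M}. \tag{3.8}$$

Together with (3.6), it also gives

$$|g_k-\psi|\le3D\varepsilon_k,\qquad |\mu_k[r]-\psi|\le3D\varepsilon_k. \tag{3.9}$$

Suppose in addition that phase $k$ is regular. For $p=q_k$ and $\gamma=\gamma_k$, we have $J\le96D^3\sqrt M\beta_k^{-5}$. The test in step 3 of the algorithm gives $\mu_k[\eta_{q,q_k}]\le9ML_k\beta_k^6$. By (3.4) the product is at most $1/400$, so Lemma 2.3 applies. Using (3.8), (3.4) and then (c), we obtain

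$$\tfrac12\mu_k\le\bar\mu_k\le2\mu_k,\qquad J_kL_k\le\frac{2^k}4,\qquad m_{k+1}\ge\frac{2^k\mu_k}8=\frac{2^k\lambda_k}{8d_k}. \tag{3.10}$$

**Step 3: the surveys cease.** Let $k>k_1$. We show that phase $k+1$ is regular.

If phase $k$ is a survey, then (b) gives $m_{k+1}\ge2\beta_k^{-6}\ge\beta_{k+1}^{-6}$ on $Z$. By Step 2, all tests are passed.

If phase $k$ is regular, then (3.10), (3.8) and (3.4) give

$$m_{k+1}\ge\frac{\beta_k^{-5}}{64D\sqrt M}\ge\beta_{k+1}^{-4}.$$

So $q_{k+1}$ is communicating, and (3.6)–(3.9) hold for $k+1$. Since $\mu_{k+1}\in\mathcal P(q_{k+1})$,

$$\mu_{k+1}[d_k]=g_k-\mu_{k+1}[r]+\mu_{k+1}[q_{k+1}h_k-q_kh_k]\le CD\varepsilon_k .$$

By (3.10) and (3.4),

$$\mu_{k+1}[1/m_{k+1}]\le8\sqrt M\beta_k^5\,\mu_{k+1}[d_k]\le CDM\sqrt{L_k}\,\beta_k^7\le\tfrac12\beta_k^6\le\beta_{k+1}^6 .$$

Thus every phase $k\ge k_1+2$ is regular.

**Step 4: the error contracts.** For $k\ge k_1+2$, put

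$$\ell_k=\ell(\bar\mu_k),\qquad e_k=\max_{\nu\in\mathcal P(q)}\big(\nu[d_k]-2\ell(\nu)\big)\ge0,\qquad G=g_k-\psi .$$

Fix $\nu\in\mathcal P(q)$, and abbreviate

$$y=\nu[d_k],\qquad \ell=\ell(\nu),\qquad \xi=q_kh_k-qh_k,\qquad x=\nu[|\xi|].$$

The function $u=h_k-h$ has span at most $5D$, and

$$u-qu=d_k+\xi-d-G .$$

The left side has $\nu$-mean zero. Hence

$$|y-\ell-G|\le x,\qquad \nu[|u-qu|]\le2(y+x+\ell). \tag{3.11}$$

By (3.9) and $x\le4D\varepsilon_k$, this already gives $e_k\le7D\varepsilon_k\le1$.

Now let $k\ge k_1+3$, and put

$$y'=\nu[d_{k-1}],\qquad \rho=8\sqrt{\frac{ML_{k-1}}{2^{k-1}W_{k-1}}}.$$

From (3.10) for phase $k-1$, (3.7) and (3.4), respectively,

$$L_{k-1}\,\nu[1/m_k]\le\rho y',\qquad \rho W_{k-1}\le12a_k,\qquad DM\rho\le8/C_0. \tag{3.12}$$

We split $\xi$ according to $h_k=h+u$, and take $\theta=1/40$. For the fixed function $h$, use (a), the Cauchy–Schwarz inequality and (3.7) for $k-1$:

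$$\begin{aligned}\nu[|q_kh-qh|]&\le2\sqrt{\rho y'\,\nu[\Gamma_qh]}+H\rho y'\\&\le(\theta+H\rho)y'+\theta^{-1}\rho\,(9W_{k-1}+8H\ell).\end{aligned}$$

For the data-dependent function $u$, use Lemma 2.1(iii) and (3.11):

$$\nu[|q_ku-qu|]\le2\theta(y+x+\ell)+90\,\theta^{-1}DM\rho\,y' .$$

Add these bounds. By (3.12), for $C_0$ large,

$$x\le\tfrac1{20}x+\tfrac3{40}(y+y'+\ell)+Ca_k,$$

and so $x\le\frac1{10}(y+y'+\ell)+Ca_k$. Since $y'\le2\ell+e_{k-1}$, (3.11) yields

$$0.9\,y\le G+1.3\,\ell+R,\qquad G+0.7\,\ell\le1.1\,y+R, \tag{3.13}$$

where $R=e_{k-1}/10+Ca_k$. Neither $G$ nor $R$ depends on $\nu$.

We use (3.13) three times.

- For an optimal $\nu$ we have $\ell=0$ and $y\ge0$. The first inequality gives $G\ge-R$.
- For $\nu=\bar\mu_k$ we have $y\le2M\lambda_k\le2a_k$ by (3.10). The second inequality gives $G+0.7\ell_k\le3a_k+R$.
- Hence $G\le3a_k+R$, and for arbitrary $\nu$ the first inequality gives $y\le2\ell+(3a_k+2R)/0.9$.

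Consequently

$$\ell_k\le e_{k-1}+Ca_k,\qquad e_k\le\tfrac14e_{k-1}+Ca_k .$$

Iterating from $e_{k_1+2}\le1$, with $a_{k-j}\le2^{j/2}a_k$, we arrive at

$$\ell_k\le Ca_k+4^{k_1+3-k}\qquad(k\ge k_1+3). \tag{3.14}$$

**Step 5: conclusion.** By (3.5), with probability at least $1-\delta$ we may take for $k_1$ the least index with $2^{k_1}\ge n_1$. Then $2^{k_1}\le2n_1$, and Step 3 proves the assertion about regular phases.

Let $n$ lie in phase $k\ge k_1+3$. Since $\bar E$ is entered almost surely, $\psi-\psi(i,q|\tilde\pi_n)=\ell_k$ for every $i\in S$. As $2^k>n/2$, (3.14) gives (i). In earlier phases $n<16n_1$, and (i) is trivial.

For (ii), consider an initial segment $2^k\le t<t'$ of a phase $k\ge k_1+3$. Over this segment,

$$\sum_t\big(\psi-r(z_t)\big)=\sum_td(z_t)+\sum_t\big(qh(z_t)-h(X_{t+1})\big)+h(X_{t'})-h(X_{2^k}).$$

By (c) and (3.10), the first sum on the right is at most $3\cdot2^k\ell_k$. Using also (3.3), the predictable variation of the second is at most $\sum_t\Gamma_qh(z_t)\le6H2^k$. The whole expression is therefore at most

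$$3\cdot2^k\ell_k+\sqrt{12H2^kL_k}+HL_k+H\le C\,2^k\big(a_k+4^{k_1+3-k}\big).$$

Sum over $k$, and bound each of the fewer than $16n_1$ earlier steps by $1$. This proves (ii).

Finally, by (3.5) and the Borel–Cantelli lemma, some finite $k_1$ as in Step 1 exists almost surely. The same estimates then give (i) and (ii) with $2^{k_1}$ in place of $n_1$. Since $L(M,n)\sim3\log\log n$, the limit bound in (iii) follows. Also $\liminf_TT^{-1}\sum_{t\le T}r(z_t)\ge\psi$ almost surely, and Fatou's lemma gives $\psi(i,q|\tilde\pi)=\psi$ for every $i\in S$. ∎

## 4 An example

The first term in Theorem 3.1(i) cannot be reduced by more than a factor of order $\sqrt{L(M,n)}$. This holds even for a learner that may explore freely and need only name a good rule at one time. Lower bounds of this order are known for related criteria [11, 18]. For completeness we give a version for randomized rules, using the standard construction with slowly changing states (cf. [11]).

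**Theorem 4.1.** *Let $l\ge1$ and $m\ge2$ be integers, let $0<\alpha\le1/2$, and let $n\ge lm/\alpha$. There is a finite family of laws in $Q^*(0)$, with common states, actions and rewards, such that*

$$M=lm+1,\qquad \frac1{2\alpha}\le H\le\frac2\alpha,\qquad D\le\frac{5l}\alpha,$$

*and with the following property. For any policy started at $0$ and any randomized stationary rule $\gamma$ computed from its first $n$ steps, some member $q$ satisfies*

$$P\Big(\psi(0,q)-\psi(0,q|\gamma)\ge10^{-3}\sqrt{HM/n}\Big)\ge1/7 .$$

*Proof.* Put $\varepsilon=\frac16\sqrt{lm/(\alpha n)}\le\frac16$. The family is indexed by $\omega\in\{1,\dots,m\}^l$.

- State $0$ has one action and reward $0$. It moves to each of $1,\dots,l$ with probability $\alpha/l$, and otherwise stays.
- State $i\in\{1,\dots,l\}$ has $m$ actions, all with reward $1$. Action $\omega_i$ moves to $0$ with probability $\alpha(1-\varepsilon)$, and the others do so with probability $\alpha$. Otherwise the state stays.
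- One further state moves to $0$ at once and forms the transient class.

Write $x_i=\gamma(\omega_i|i)$ and $\bar x=l^{-1}\sum_ix_i$. The average reward of $\gamma$ is $y/(1+y)$, where

$$y=l^{-1}\sum_i(1-\varepsilon x_i)^{-1}\in[1,2].$$

Hence $\psi=1/(2-\varepsilon)$, and the loss of $\gamma$ is at least $\varepsilon(1-\bar x)/9$.

The constraint in (1.2) at $(i,\omega_i)$ forces $h(i)-h(0)\ge\psi/\alpha$, and equality for all $i$ is feasible. Thus $H=1+\psi/\alpha$. State $0$ is reached in expected time at most $2/\alpha$. A sojourn at $0$ followed by an excursion has expected length at most $3/\alpha$, and visits a given state with probability $1/l$. So $D\le5l/\alpha$.

Draw $\omega$ uniformly. Fix $i$ and the coordinates other than $\omega_i$. Let $P_0$ be the law of the experiment when all actions at $i$ move to $0$ with probability $\alpha$. By induction $P_0(X_t=i)\le1/l$, so the expected numbers of uses $n_a$ of the pairs $(i,a)$ under $P_0$ satisfy $\sum_an_a\le n/l$.

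The relative entropy of $P_0$ with respect to the law with $\omega_i=a$ is at most

$$n_a\,\frac{\alpha^2\varepsilon^2}{\alpha(1-\varepsilon)\big(1-\alpha(1-\varepsilon)\big)}\le4\alpha\varepsilon^2n_a .$$

Averaging over $a$, Pinsker's and Jensen's inequalities give

$$E\,x_i\le\frac1m+\sqrt{\frac{2\alpha\varepsilon^2n}{lm}}\le\frac12+\frac{\sqrt2}6<\frac34 .$$

So for some $\omega$ we have $E\bar x\le3/4$, and then $P(\bar x\le7/8)\ge1/7$. On this event the loss is at least $\varepsilon/72$. Since $HM\le4lm/\alpha$, this is at least $\sqrt{HM/n}/864$. ∎

In this family the bounds on $M$, $H$ and $D$ do not depend on $n$. The second term in Theorem 3.1(i) is therefore uniformly negligible as $n\to\infty$, and the two theorems match up to a factor of order $\sqrt{L(M,n)}$.
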